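# Prediction Error at the Local Minima of Incorrect ARMA Models, with a Square-Root Threshold for Autocovariance Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean square prediction error of an incorrect ARMA$(p,q)$ model can have several local minima, and a recursive estimate need not find the best one. We consider scalar series whose spectral density is bounded away from zero and whose autocovariances are $O(e^{-\varphi(k)})$ for a regular weight $\varphi$. When an explicit effective order is large, we determine the worst excess prediction error at a causal, invertible local minimum, up to constants in the exponent. It tends to zero as $p+q\to\infty$ if and only if $\sum\varphi(k)k^{-3/2}=\infty$. When this sum converges, a single series can have poor local minima at every order $(n,n)$. For moving average models we also give a condition under which there is only one stationary point.

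## 1 Introduction

This paper concerns the quality of the limits of a Robbins-Monro recursion

$$\theta_t=\theta_{t-1}-\delta_tf(\theta_{t-1})+\delta_tw_t,\quad t\ge1, \tag{1}$$

that fits an ARMA model to a series which need not obey the model. The weights, which need not be monotone, satisfy

$$\delta_t\ge0,\quad \delta_t\to0,\quad \sum\delta_t=\infty . \tag{2}$$

The sequence $w_t$ is bounded and obeys the Kushner–Clark condition:

$$\sup_t\|w_t\|<\infty,\qquad \lim_{t\to\infty}\ \max_{v:\,\delta_t+\dots+\delta_v\le\Delta}\Big\|\sum_{u=t}^v\delta_uw_u\Big\|=0\quad\text{for all }\Delta>0 . \tag{3}$$

The data are a real, scalar, stationary series with absolutely summable autocovariances $\gamma_k$. We always assume that the spectral density $g(z)=\sum\gamma_kz^k$ is positive on $|z|=1$, and we write $\langle\cdot\rangle$ for the average over this circle. The vector $\theta\in R^{p+q}$, $p+q\ge1$, lists the coefficients of real polynomials $A$ and $B$ of degrees at most $p$ and $q$, with $A(0)=B(0)=1$. It ranges over the bounded open set $\Theta$ on which neither polynomial vanishes in $|z|\le1$. The model's mean square one-step prediction error, and that of the best linear predictor, are

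$$V(\theta)=\langle g\,|A/B|^2\rangle,\qquad \sigma^2=\exp\langle\log g\rangle . \tag{4}$$

Minimizing $V$ is the large-sample form of Gaussian maximum likelihood. In (1) we take $f=\nabla V$.

Findley (2002) shows that a limit of (1) in $\Theta$ is a zero of $f$. He points out that, for an incorrect model, different realizations can lead to different zeros. Cantor and Findley (2006) apply his result to MA(1) models, and Tadić (2015) gives conditions for convergence to a single zero for ARMA models. These results do not say how much is lost when the zero reached is not the best one.

Part (a) of our Proposition answers this question for densities that are bounded away from zero and have $|\gamma_k|\le Me^{-\varphi(k)}$, with $\varphi$ satisfying the regularity condition (7). Let $E(p,q)$ be the supremum of $\log(V/\sigma^2)$ over this class and over the zeros of $f$, omitting only those zeros that have both a common factor and a direction of negative curvature. Then $E(p,q)\to0$ as $p+q\to\infty$ exactly when

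$$\sum_{k\ge1}\varphi(k)k^{-3/2}=\infty . \tag{5}$$

For $\varphi(k)=k^\alpha$ and large $n$, the bounds obtained are

$$-\log E(n,n)\asymp\begin{cases}n^{2\alpha-1},&1/2<\alpha\le1,\\ \log n,&\alpha=1/2,\end{cases} \tag{6}$$

whereas $E(n,n)$ stays away from zero if $\alpha<1/2$. In comparison, the infimum of $\log(V/\sigma^2)$ over $\Theta$ is $O(e^{-cn^\alpha})$ for every $0<\alpha\le1$.

Part (b) shows that when (5) fails, one series can have, at every order $(n,n)$, a local minimum at which $V$ exceeds a prescribed multiple of $\sigma^2$. Part (c) implies that if $\sum|k\gamma_k|<\infty$, then for MA$(q)$ models with $q$ large, $f$ has only one zero. Part (d) shows that, for fixed $\delta_t$ and $w_t$ and under a nonsingularity condition, the omitted zeros are limits of (1) only for a null set of initial values.

The closest earlier result is that of Åström and Söderström (1974): if the model contains the true density, every local minimum is global. Ploberger (1982) treats slight misspecification, and Kabaila (1983) shows that in general even the global minimizer need not be unique. For the different criterion of rational approximation in $H^2$, Baratchart, Olivi and Wielonsky (1990) prove that, generically, all critical points converge to the target as the degree grows. Baratchart and Yattselev (2010) prove eventual uniqueness for certain Cauchy transforms in that setting. We know of no earlier necessary and sufficient decay condition, or two-sided rate, for the local minima of (4).

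Our proof reduces the problem to one about power series with many zeros. There, (5) is the quasianalyticity condition of Carleson (1952) and Korenblum (1965). For $\varphi(k)=k^\alpha$, $1/2\le\alpha<1$, the estimate behind our Lemma 2 is essentially Theorem 1.1 of Borichev, Frank and Volberg (2022). Like them, we locate a cluster of zeros and propagate smallness from it. We treat general weights by using an argument of Bang (1953) for the propagation. The main new steps are the reduction in Lemma 1, which is uniform in the positions of the roots of $A$ and $B$, and the matching constructions in Lemmas 4 and 5.

## 2 The Proposition and Lemmas

Let $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$. We require that, for some $\varepsilon>0$,

$$\varphi(t)/t\ \text{ is nonincreasing and }\ \varphi(t)/t^{\varepsilon}\ \text{ is nondecreasing}. \tag{7}$$

Then $\varphi$ is continuous and strictly increasing. Let $\nu$ be its inverse, and define

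$$J_n=\sum_{i=1}^n\nu(i)^{-1/2},\qquad N=N(p,q)=1+|p-q|+J_{\min(p,q)}^2 . \tag{8}$$

We call $N$ the effective order. For $M>1$, let $\mathcal G$ be the class of densities with $g\ge1/M$ and $|\gamma_k|\le Me^{-\varphi(|k|)}$ for all $k$.

Put $A^*(z)=z^pA(1/z)$ and $B^*(z)=z^qB(1/z)$. These are monic, with all their roots in $|z|<1$. Let $\Theta_0$ be the set of zeros of $f$ in $\Theta$. Let $\Theta_1$ consist of those $\theta\in\Theta_0$ for which either $\nabla^2V(\theta)$ is positive semidefinite or $A^*$ and $B^*$ are coprime. Thus $\Theta_1$ contains every local minimizer. Define

$$E(p,q)=\sup\{\log(V(\theta)/\sigma^2):\ g\in\mathcal G,\ \theta\in\Theta_1\}.$$

A local minimizer is *nondegenerate* if its Hessian is positive definite. The letters $c,C$ denote positive constants that depend only on $\varphi$ and $M$ and may change from line to line.

**Proposition.** (a) *Under (7), there is an $N_0=N_0(\varphi,M)$ such that*

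$$e^{-C\varphi(N)}\le E(p,q)\le e^{-c\varphi(N)} \tag{9}$$

*whenever $N\ge N_0$. The lower bound holds for all $p,q$, even if only nondegenerate local minimizers are admitted. In particular, $E(p,q)\to0$ as $p+q\to\infty$ if and only if (5) holds.*

(b) *Suppose (7) holds and (5) fails. For each $R>1$ there is a positive density with $\sum|\gamma_k|e^{\varphi(|k|)}<\infty$ for which every ARMA$(n,n)$ model, $n\ge1$, has a nondegenerate local minimizer with $V(\theta)>R\sigma^2$.*

(c) *Let $p=0$ and suppose that*

$$\sum_{k>q}(k-q)|\gamma_k|<\tfrac14\min g . \tag{10}$$

*Then $\Theta_0$ consists of one point, the global minimizer. Every sequence that satisfies (1)–(3) and stays in a compact subset of $\Theta$ converges to it.*

(d) *Fix $g,p,q$ and sequences $\delta_t,w_t$ satisfying (2) and (3). Suppose $I-\delta_t\nabla^2V(0)$ is nonsingular for every $t$. Then for Lebesgue almost every $\theta_0\in\Theta$, if the sequence (1) stays in $\Theta$ and has a limit in $\Theta$, that limit belongs to $\Theta_1$.*

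We begin the proof with two observations.

(i) By (7), $\varphi$ is subadditive, and $s^\varepsilon\varphi(t)\le\varphi(st)\le s\varphi(t)$ for $s\ge1$. Also $\nu(t)/t$ is nondecreasing, and $\sum_{k\ge x}e^{-a\varphi(k)}=O(e^{-a\varphi(x)/2})$ for each $a>0$. Since

$$J_n=\tfrac12\int_0^\infty\min(\lfloor\varphi(t)\rfloor,n)\,t^{-3/2}dt,$$

condition (5) is equivalent to $J_n\to\infty$. The last assertion of (a) therefore follows from the others. If (5) fails, then $\varphi(t)=o(t)$.

(ii) The normalized spectral density of the residuals is

$$r=g|A/B|^2/V(\theta)=1+\Phi+\overline\Phi,$$

where $\Phi$ is a power series with real, absolutely summable coefficients and $\Phi(0)=0$. Because $\langle\log|A/B|\rangle=0$, we have $\log(V/\sigma^2)=-\langle\log r\rangle$. As $\langle r\rangle=1$,

$$\tfrac14\langle(r-1)^2\rangle\le-\langle\log r\rangle\le\langle(r-1)^2\rangle\qquad\text{if }\max|r-1|\le\tfrac12 . \tag{11}$$

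The roots of $A$ and $B$ can approach the circle, so there is no immediate uniform bound on the smoothness of $r$. The first lemma shows that a multiple of $\Phi$ by a unimodular function does inherit the smoothness of $g$. By the *frequencies* of a function we mean the indices of its nonzero Fourier coefficients.

**Lemma 1.** *If $\theta\in\Theta_1$, then*

$$\Phi=zA^*B^*G \tag{12}$$

*with $G$ analytic in the open disc and continuous on its closure. The function $\Psi=\Phi B/B^*=\sum_{k\ge1}\psi_kz^k$ has at least $p$ zeros in the open disc, satisfies $|\Psi|=|\Phi|$ on the circle, and has*

$$|\psi_k|\le(\min g)^{-1}\sum_{j\ge k+q-p}|\gamma_j| . \tag{13}$$

*If $p\ge q$, then for every polynomial $P$ of degree at most $p-q$ with $P(0)=1$,*

$$V(\theta)\le\langle g|P|^2\rangle . \tag{14}$$

*Proof.* Perturb $(A,B)$ by $s(\dot A,\dot B)$, where $\dot A(0)=\dot B(0)=0$, and put $x=\dot A/A$, $y=\dot B/B$. This multiplies $V$ by

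$$1+2s\langle r(x-y)\rangle+s^2\big\{\langle r|x-y|^2\rangle-2\langle ry(x-y)\rangle\big\}+O(s^3). \tag{15}$$

Let the monic greatest common divisor of $A^*$ and $B^*$ have degree $d$. Reversing the factorizations gives $A=DA_0$ and $B=DB_0$ with $D(0)=1$. The kernel of the map $(\dot A,\dot B)\mapsto\dot AB_0-\dot BA_0$ consists of the pairs $(QA_0,QB_0)$ with $Q(0)=0$ and $\deg Q\le d$. Counting dimensions, we see that $x-y$ ranges over all functions $zDT/(AB)$ with $T$ real and $\deg T<p+q-d$. Since $f(\theta)=0$, we have $\langle rzDT/(AB)\rangle=0$ for these $T$.

Suppose $d>0$, so that the Hessian is positive semidefinite. Adding $(QA_0,QB_0)$ to $(\dot A,\dot B)$ leaves $x-y$ unchanged and adds $-2\langle rzQT/(AB)\rangle$ to the coefficient of $s^2$. This term is linear in $Q$ and bounded below, so it vanishes. The products $DT$ and $QT$ span the polynomials of degree less than $p+q$. Hence, for every value of $d$,

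$$\langle rzT/(AB)\rangle=0,\qquad\deg T<p+q . \tag{16}$$

Only the term $\overline\Phi$ of $r$ contributes to this average. Its complex conjugate is

$$\frac1{2\pi i}\oint\frac{\Phi(z)\,z^{p+q-1}T(1/z)}{zA^*(z)B^*(z)}\,dz .$$

By the residue theorem, (16) is therefore equivalent to (12). The assertions about the zeros and modulus of $\Psi=zA^*BG$ follow.

On the circle, $B/B^*=z^{-q}B/\overline B$ has no positive frequencies. So for $k\ge1$,

$$\psi_k=\langle r(B/B^*)z^{-k}\rangle=\langle gvz^{-k}\rangle,\qquad v=\frac{z^{-q}A\overline A}{V(\theta)\overline B^{\,2}} .$$

The frequencies of $v$ are at most $p-q$, and its Fourier coefficients are bounded by $\langle|v|\rangle=\langle r/g\rangle\le1/\min g$. This proves (13).

Finally, all frequencies of $\Phi|B/A|^2=z^{p-q+1}(B^*)^2BG/A$ exceed $p-q$. Thus

$$g-V|B/A|^2=V|B/A|^2(\Phi+\overline\Phi)$$

has no frequency of modulus at most $p-q$. It follows that $\langle g|P|^2\rangle=V\langle|PB/A|^2\rangle\ge V$. ■

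**Lemma 2** (cf. Theorem 1.1 of Borichev, Frank and Volberg, 2022). *Suppose $\Psi=\sum_{k\ge0}\psi_kz^k$ has complex coefficients with $|\psi_k|\le e^{-\varphi(k)/2}$, and has at least $n$ zeros in the open disc, counted with multiplicity. Then $\sum|\psi_k|\le Ce^{-c\varphi(J_n^2)}$.*

*Proof.* Put $\lambda_i=L\nu(i)$, with $L\ge1$ so large that $\lambda_1\ge1$ and $L^\varepsilon\ge4/\varepsilon$. Let $\Pi_j=\lambda_1\cdots\lambda_j$. For $k\ge1$,

$$\log\frac{k^j}{\Pi_j}\le\sum_{i\ge1}\log^+\frac k{\lambda_i}=\int_0^{k/L}\frac{\lfloor\varphi(t)\rfloor}t\,dt\le\frac{\varphi(k/L)}\varepsilon\le\frac{\varphi(k)}4 .$$

With $C_0=\sum_{k\ge0} e^{-\varphi(k)/4}$, this gives

$$\sum k^j|\psi_k|\le C_0\Pi_j,\qquad\sum k^{j/2}|\psi_k|\le M_j:=C_0\Pi_j^{1/2}. \tag{17}$$

Let $S_j=\sum_{i\le j}\lambda_i^{-1/2}=L^{-1/2}J_j$. If $S_n<12$, the assertion is trivial. Otherwise, as the summands are at most one, there are $l<m<n$ for which $S_l$, $S_m-S_l$ and $S_n-S_m$ are all at least $S_n/4$. Set $\rho=m/(100\lambda_m)$. Since $\lambda_i/i$ is nondecreasing and at least one, we have $S_l\le2\sqrt l$ and $S_n-S_m\le2(nm/\lambda_m)^{1/2}$. Consequently

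$$l\ge cJ_n^2,\qquad n\rho\ge cJ_n^2,\qquad\rho\le\rho\lambda_i/i\le1/100\quad(1\le i\le m). \tag{18}$$

We shall show that

$$|\Psi(z)|\le Ce^{-c_1J_n^2},\qquad|z|=1/e, \tag{19}$$

for some $c_1>0$. Select $n$ zeros. For $|\zeta|=1$, let $n(\zeta)$ be the number of them within distance $\rho/2$ of $\zeta$.

*Case 1: $n(\zeta)<m$ for all $\zeta$.* On a convex set, a divided difference of order $j$ is bounded by the supremum of the modulus of the $j$th derivative, divided by $j!$. Taking $j=n(\zeta)$, we obtain from (17) and (18)

$$|\Psi(\zeta)|\le C_0\Pi_j(\rho/2)^j/j!\le C_0e^{-n(\zeta)} .$$

For $|z|=1/e$, the Poisson–Jensen inequality now yields

$$\log|\Psi(z)/C_0|\le-c\langle n(\cdot)\rangle-c\sum_a(1-|a|),$$

where $a$ runs over the selected zeros. Each of these either has $1-|a|\ge\rho/4$ or is counted by $n(\zeta)$ on an arc of length $\rho/2$. The right side is thus at most $-cn\rho$, and (19) follows.

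*Case 2: $n(\zeta)\ge m$ for some $\zeta$.* Rotate so that $\zeta=1$. Then $F(s)=\Psi(e^{-s})$ has $m$ zeros in the half disc $\operatorname{Re}s\ge0$, $|s|\le\rho$. Let $P$ be its Taylor polynomial of degree $m-1$ at $0$. On the half disc,

$$|(P-F)^{(j)}|\le C_0\Pi_m\rho^{m-j}/(m-j)!,\qquad j<m .$$

Since $P$ interpolates $P-F$ at the $m$ zeros, Newton's formula gives, for $|s|=\rho$,

$$|P(s)|\le C_0\Pi_m\sum_{j<m}\frac{\rho^{m-j}(2\rho)^j}{(m-j)!\,j!}\le C_0\Pi_m\frac{(3\rho)^m}{m!}.$$

By Cauchy's inequality for $P$ and (18),

$$|F^{(i)}(0)|\le C_0\Pi_i\,3^m100^{\,i-m}\le e^{-m}M_{2i},\qquad i\le m/2 .$$

Define $u(x)=\sum\psi_k\cos(x\sqrt k)$ for real $x$. This function is even, $|u^{(j)}|\le M_j$, and $|u^{(2i)}(0)|=|F^{(i)}(0)|$. So the property

$$|u^{(i)}(x)|\le e^{i-j}M_i,\qquad0\le i\le j, \tag{20}$$

holds for $(j,x)=(m,0)$. Suppose it holds for $(j,x)$, and let $|y|\le e^{-1}\lambda_j^{-1/2}$. For $i<j$, Taylor's formula gives

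$$|u^{(i)}(x+y)|\le\sum_{k=0}^{j-i}\frac{|y|^k}{k!}e^{i+k-j}M_{i+k}\le e^{i-j}M_i\exp(e|y|\lambda_j^{1/2})\le e^{i-j+1}M_i .$$

Thus (20) holds for $(j-1,x+y)$. Descending from $m$ to $l$, we find $|u(x)|\le C_0e^{-l}$ for $|x|\le X=(S_m-S_l)/e$. Now

$$F(s)=(4\pi s)^{-1/2}\int_{-\infty}^\infty u(x)e^{-x^2/(4s)}dx,\qquad\operatorname{Re}s>0 .$$

For $s=1+iy$ with $|y|\le\pi$, we have $\operatorname{Re}(1/s)>1/11$, so $|F(s)|\le C(e^{-l}+e^{-X^2/44})$. This proves (19) in the second case.

By (19), $|\psi_k|\le Ce^{k-c_1J_n^2}$. Use this bound for $k\le c_1J_n^2/2$, and the hypothesis together with (i) for larger $k$. ■

We can now prove the upper bound in (9).

**Lemma 3.** *If $g\in\mathcal G$, $\theta\in\Theta_1$ and $N\ge N_0$, then $\log(V(\theta)/\sigma^2)\le e^{-c\varphi(N)}$.*

*Proof.* It suffices to obtain the bound $Ce^{-c\varphi(N)}$ for large $N$. Write $m=|p-q|$ and $n=\min(p,q)$. By (13) and (i),

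$$|\psi_k|\le Ce^{-\varphi(\max(k+q-p,0))/2}\le Ce^{\varphi(m)/2}e^{-\varphi(k)/2}. \tag{21}$$

Lemma 2 gives $\max|r-1|\le C\exp\{\varphi(m)/2-c_2\varphi(J_n^2)\}$ for some $c_2>0$. If $\varphi(m)\le c_2\varphi(J_n^2)$, the result follows from (11) and subadditivity.

Otherwise $\varphi(m)\ge c\varphi(N)-C$. So $m$ is large, and we need only the bound $Ce^{-c\varphi(m)}$. For $q\ge p$, this follows from (11) on summing the first inequality of (21).

For $p>q$, let $g_m=\sum_{|k|\le m}\gamma_kz^k$. For large $m$ this is at least $1/(2M)$ on the circle. On the annulus $|\log|z||\le a\varphi(m)/m$, condition (7) gives

$$|g_m(z)-g_m(z/|z|)|\le M\sum_ke^{-\varphi(|k|)}(e^{a\varphi(|k|)}-1)\le1/(4M)$$

if the constant $a>0$ is small. The $k$th Fourier coefficient of $1/g_m$ is therefore at most $4Me^{-a|k|\varphi(m)/m}$ in modulus. Hence its Fourier sum $h$ of degree $m$ satisfies $|gh-1|\le\eta$, where $\eta=Ce^{-c\varphi(m)}<1/2$.

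Factor $h=h_0|P|^2$, where $\deg P\le m$, $P(0)=1$, and $P$ has no zero in the closed disc. Then $h_0=\exp\langle\log h\rangle\ge(1-\eta)/\sigma^2$. By (14),

$$V(\theta)\le\langle g|P|^2\rangle=\langle gh\rangle/h_0\le\sigma^2(1+\eta)/(1-\eta).\qquad■$$

The polynomial $P$ just constructed, with $m=n$, also gives the bound on the infimum quoted after (6).

The next two lemmas lead to the lower bound and to (b). For a Fourier series put $\|\sum a_kz^k\|_\varphi=\sum|a_k|e^{\varphi(|k|)}$. This norm is submultiplicative and dominates the maximum norm. Let $\mathcal F$ be the set of real power series with $\sum|\psi_k|k^je^{\varphi(k)}<\infty$ for all $j$.

**Lemma 4.** *Suppose $\varphi(t)=o(t)$.*

(A) *For each $n\ge1$ there is a real polynomial $\Psi$ with a zero of order at least $3n$ at $1$ such that $\|\Psi\|_\varphi\le1$ and $\sum\psi_k^2\ge e^{-C\varphi(1+J_n^2)}$.*

(B) *If (5) fails, every real polynomial that vanishes at $1$ is a uniform limit, on the circle, of members of $\mathcal F$ with a zero of infinite order at $1$.*

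*Proof.* Let $h_k$ be the orthonormal Hermite functions, and let $\mathcal H=x^2-d^2/dx^2$. We use the standard facts

$$\mathcal Hh_k=(2k+1)h_k,\quad(x-d/dx)h_{k-1}=\sqrt{2k}\,h_k,\quad|h_k|\le1,\quad h_{2k}(0)^2\asymp(k+1)^{-1/2}.$$

To a real function $\chi$ we associate $b_k=\int\chi h_{2k}$ and the power series $\Psi$ with coefficients $\psi_k=h_{2k}(0)b_k$. Bessel's inequality gives

$$\sum(4k+1)b_k^2\le\int(\chi'^2+x^2\chi^2)\,dx. \tag{22}$$

Suppose $\chi\in C^j$ is supported in $[-\tau,\tau]$ and $|\chi^{(i)}|\le\Gamma\mu^i$ for $i\le j$. With $Z$ a standard normal variable,

$$(x+d/dx)^j\chi=e^{-x^2/2}(e^{x^2/2}\chi)^{(j)}=\sum_i\binom ji\,\mathbb E(x+Z)^{j-i}\,\chi^{(i)} .$$

This is bounded by $\Gamma(\tau+\sqrt j+\mu)^j$. Integrating by parts $j$ times, we get

$$|b_k|\le\Gamma\sqrt{2\tau}\,\Big(\frac{\tau+\sqrt j+\mu}{\sqrt{2k}}\Big)^j,\qquad k\ge j . \tag{23}$$

Next suppose that $\chi\in C^{2d}$ has compact support, that its derivatives of orders $0,\dots,2d$ vanish at $0$, and that $\sum k^d|b_k|<\infty$. Evaluating the Hermite series of the even part of $\mathcal H^i\chi$ at $0$ yields

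$$\sum_k(4k+1)^i\psi_k=0,\qquad i<d . \tag{24}$$

These equations say that $\Psi$ has a zero of order at least $d$ at $1$.

Put $\mu_i=\nu(i/4)^{1/2}/10$, so that $\sum_{i\le j}1/\mu_i\le CJ_j$. Let $U_i$ be the uniform density on $[0,2/\mu_i]$. Its derivative is a measure of total variation $\mu_i$. We use the classical construction of smooth functions by repeated convolution of such densities.

*Proof of (A).* Let $d=3n$ and $s=Ln$, where the integer $L\ge10$ will be large but independent of $n$. Let $\chi$ be the convolution of the triangular density on $[0,2]$ with $U_1,\dots,U_s$. It is a $C^s$ probability density on the line, supported in $[0,\tau]$ with $\tau=2+\sum_{i\le s}2/\mu_i$. It satisfies $|\chi^{(i)}|\le\mu_j^i$ for $i\le j\le s$.

Put $\kappa=\nu(s/4)=100\mu_s^2$. Since $\varphi(t)=o(t)$, we have $J_s=o(\sqrt s)$ and $s=o(\kappa)$. For large $L$, therefore, $\tau^2\le s\le\kappa/100$.

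Choose $k_0$ so that $1\le\varphi(k)\le k/400$ for $k\ge k_0$, and let $k_1=\max(k_0,100\tau^2)$. Apply (23) with $j=\lceil3\varphi(k)\rceil\le4\varphi(k)$ when $k_1<k\le\kappa$, and with $j=s$ when $k>\kappa$. In both cases $\tau$, $\sqrt j$ and $\mu_j$ are at most $\min(k,\kappa)^{1/2}/10$. Hence

$$|b_k|\le\sqrt{2\tau}\begin{cases}e^{-3\varphi(k)},&k_1<k\le\kappa,\\ e^{-s}(\kappa/k)^{s/2},&k>\kappa .\end{cases} \tag{25}$$

As $s\ge2d+4$, equations (24) hold.

Because $\chi$ vanishes on the negative axis, $\sum b_k^2=\frac12\int\chi^2\ge1/(2\tau)$. The right side of (22) is at most $C\tau^2$, so the indices $k\le C\tau^3$ contribute at least $1/(4\tau)$ to this sum. Therefore

$$\sum\psi_k^2\ge c\tau^{-3}, \tag{26}$$

with $c$ independent of $L$.

It remains to remove the terms with $k>\kappa$. Let $l=\lfloor\kappa/d\rfloor\ge\kappa/(2d)$, and let $\ell_0,\dots,\ell_{d-1}$ be the Lagrange basis polynomials for the nodes $0,l,\dots,(d-1)l$. In $\Psi$, replace each $z^k$ with $k>\kappa$ by $\sum_i\ell_i(k)z^{il}$. This preserves (24), and

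$$\sum_i|\ell_i(k)|\le\frac{(2k/l)^{d-1}}{(d-1)!}\le(4ek/\kappa)^d .$$

By (25), the absolute values of all coefficients removed or inserted sum to at most $C\sqrt\tau\,\kappa(4e)^{3s/L}e^{-s}$. Since $\kappa\le Cs^{1/\varepsilon}$, this is at most $e^{-s/2}$ for large $L$. Because $\tau^2\le s$, we can fix $L$ so large that (26) survives with a smaller $c$.

The inserted terms have weight at most $e^{\varphi(\kappa)}=e^{s/4}$, and the original coefficients satisfy $|\psi_k|\le1$. The resulting polynomial thus has $\|\cdot\|_\varphi$-norm at most

$$(k_1+1)e^{\varphi(k_1)}+C\sqrt\tau+1\le e^{C\varphi(1+J_n^2)},$$

where we used $J_s\le LJ_n$. Dividing by this bound proves (A).

*Proof of (B).* A polynomial $Q=\sum Q_kz^k$ is the series associated with $\chi_0=\sum Q_kh_{2k}/h_{2k}(0)$, and $\chi_0(0)=Q(1)=0$. By (22) and the Cauchy–Schwarz inequality, $\sum|\psi_k|$ is bounded by a constant times the norm $\{\int(\chi'^2+x^2\chi^2)\}^{1/2}$.

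Since $\chi_0(0)=0$, we can approximate $\chi_0$ in this norm by a smooth function whose support is compact and omits $0$. Convolve that function with all the $U_i$, $i>i_0$. As $\sum1/\mu_i<\infty$, for large $i_0$ the result $\chi$ is still close to $\chi_0$ and still vanishes near $0$. For some $\Gamma$, it satisfies $|\chi^{(i)}|\le\Gamma\mu_{i_0+j}^i$ for all $i\le j$.

For large $k$, take $j=\lceil3\varphi(k)\rceil$ in (23), so that $i_0+j\le4\varphi(k)$. This gives $b_k=O(e^{-3\varphi(k)})$. Thus $\Psi\in\mathcal F$, and (24) holds for every $d$. ■

The next lemma converts such a zero into local minima. Put $z_0=1$ if $\varphi(t)=o(t)$, and $z_0=0$ otherwise.

**Lemma 5.** *Let $m\ge0$ and $0\le n\le\infty$. Suppose $\Psi\in\mathcal F$ has a zero of order at least $3n$ at $z_0$, and $r_0=1+2\operatorname{Re}(z^{2m+1}\Psi)$ is positive on the circle. For each $\eta>0$ there is a positive density $g$ with $\|g-r_0\|_\varphi<\eta$ such that every ARMA$(p,q)$ model with $|p-q|=m$ and $\min(p,q)\le n$ has a nondegenerate local minimizer with $|V(\theta)-1|<\eta$.*

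*Proof.* Start with $\Psi_0=\Psi$, $A_0=B_0=1$ and $g_0=r_0$. For successive finite $j\le n$, we choose $a_j,b_j\in(0,1)$, all distinct, and set

$$\Psi_j=\Psi_{j-1}\frac{(z-a_j)(z-b_j)^2}{(z-z_0)^3},\qquad A_j=A_{j-1}(1-a_jz),\qquad B_j=B_{j-1}(1-b_jz),$$

$$r_j=1+2\operatorname{Re}(z^{2m+1}\Psi_j),\qquad g_j=r_j|B_j/A_j|^2 .$$

Division by $z-z_0$ takes members of $\mathcal F$ that vanish at $z_0$ into $\mathcal F$. For $z_0=1$, this holds because the quotient has coefficients $\sum_{l>k}\psi_l$. Hence $\|\Psi_j-\Psi_{j-1}\|_\varphi\to0$ as $a_j,b_j\to z_0$.

For $a_j$ near $z_0$, the function $(1-a_jz)^{-1}$ has finite norm. So $(1-b_jz)/(1-a_jz)\to1$ in norm as $b_j\to a_j$. By choosing first $a_j$ and then $b_j$, we can make $\|g_j-g_{j-1}\|_\varphi$ as small as we wish, and in particular keep $g_j$ positive.

Take $g_j$ as the data density, and regard $(A_j,B_j)$ as a point $\theta$ of order $(j+m,j)$ or $(j,j+m)$. At this point $V=1$, $r=r_j$ and $\Phi=z^{2m+1}\Psi_j$. By construction, $\Phi$ is divisible by $zA^*(B^*)^2$. The equivalence of (12) and (16), with $B^2$ in place of $B$, gives

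$$\langle rzT/(AB^2)\rangle=0,\qquad\deg T<p+2q .$$

Both $x-y$ and $y(x-y)$ have the form $zT/(AB^2)$, so (15) reduces to $1+s^2\langle r|x-y|^2\rangle+O(s^3)$. Since $A^*$ and $B^*$ are coprime, $x-y$ vanishes only when $\dot A=\dot B=0$. Thus $\theta$ is a nondegenerate local minimizer.

By the implicit function theorem, there is an $\eta_j>0$ such that, whenever $\max|g-g_j|\le\eta_j$, each of the two orders has a nondegenerate local minimizer with $|V-1|<\eta$. Choose the increments so that the norms of those after step $j$ sum to less than $\eta_j$, and the norms of all of them sum to less than $\min(\eta,\min r_0)$. Then take $g=g_n$, or $g=\lim g_j$ if $n=\infty$. ■

We now finish (a). Let $m=|p-q|$ and $n=\min(p,q)$. If $z_0=1$ and $n\ge1$, take $\Psi$ from Lemma 4(A). Otherwise take $\Psi=e^{-\varphi(3n)}z^{3n}$. This obeys the same two inequalities, because $J_n^2\ge cn$ when $\varphi(t)$ is not $o(t)$.

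With $a=(1-1/M)/4$, apply Lemma 5 to $ae^{-\varphi(2m+1)}\Psi$. Then $\|r_0-1\|_\varphi\le2a$. For $\eta\le2a$, we have $\|g-1\|_\varphi\le1-1/M$, and so $g\in\mathcal G$. As $\eta\to0$, the value of $\log(V/\sigma^2)$ at the local minimizer tends to $-\langle\log r_0\rangle$. By (11), this limit is at least

$$\tfrac12a^2e^{-2\varphi(2m+1)}\sum\psi_k^2\ge e^{-C\varphi(N)} .$$

Together with Lemma 3, this proves (a).

For (b), take a positive, even, continuous function on the circle that has mean one, equals one at $z=1$, and is very small on half of the circle. Approximating it, and adjusting the terms of degrees zero and one, gives a positive even trigonometric polynomial $h$ with

$$\langle h\rangle=h(1)=1,\qquad\langle\log h\rangle<-\log R .$$

Then $h=1+2\operatorname{Re}(zQ)$ for a real polynomial $Q$ with $Q(1)=0$. Approximate $Q$ by Lemma 4(B), and apply Lemma 5 with $m=0$, $n=\infty$ and $\eta$ small. This proves (b).

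The last two lemmas return to the recursion. The convexity used in the first has a counterpart for linear covariance models in Zwiernik, Uhler and Richards (2017). Here Lemma 1 places every zero inside the region of convexity.

**Lemma 6.** *Part (c) of the Proposition holds.*

*Proof.* By Fatou's lemma, $V\to\infty$ at $\partial\Theta$, so a global minimizer exists. Since $A^*=1$, we have $\Theta_0=\Theta_1$. At any zero, (10) and (13) give $\max|r-1|<1/2$. Hence $h=V(\theta)|B|^2$ satisfies $0<h<2g$.

The even real trigonometric polynomials of degree at most $q$ that satisfy these inequalities form a convex set. On it, $\langle g/h+\log h\rangle$ is strictly convex, its second derivative in a direction $T$ being $\langle(2g/h-1)T^2/h^2\rangle$. At our $h$, the first derivative is $-\langle(r-1)T/h\rangle$. This vanishes, because by (12) all frequencies of $\Phi/|B|^2=z^{q+1}G/B$ exceed $q$. So all zeros of $f$ give the same $h$, and therefore the same $B$.

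Under (1)–(3), the set $K$ of cluster points of a sequence confined to a compact subset of $\Theta$ is compact and invariant, in both time directions, for the flow of $-f$. This is contained in Proposition 4.1 and Theorem 5.7 of Benaïm (1999), applied after cutting $f$ off near $\partial\Theta$; monotone weights are not required. A point that maximizes $V$ on $K$ must be a zero of $f$, since otherwise $V$ would increase along the backward flow. That point is the unique global minimizer, so it is the only point of $K$. ■

**Lemma 7** (cf. Panageas, Piliouras and Wang, 2019, for $w_t=0$). *Part (d) of the Proposition holds.*

*Proof.* A limit in $\Theta$ belongs to $\Theta_0$, by part (b) of the Proposition of Findley (2002). Let $\bar\theta\in\Theta_0\setminus\Theta_1$ and $H=\nabla^2V(\bar\theta)$. Let $-2a$ be the negative eigenvalue of $H$ closest to zero. Let $P$ be the orthogonal projection onto the negative eigenspaces, and put $Q=I-P$. Choose a closed ball $U\subset\Theta$ about $\bar\theta$ on which $\|\nabla^2V-H\|\le a/2$. Let $s$ be so large that $\delta_t\|H\|\le1$ for $t>s$.

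If two solutions of (1) stay in $U$ from time $s$ on, their difference satisfies $x_t=(I-\delta_tH_t)x_{t-1}$ with $\|H_t-H\|\le a/2$. Whenever $\|Qx_{t-1}\|\le\|Px_{t-1}\|$, it follows that

$$\|Qx_t\|\le(1+a\delta_t)\|Px_{t-1}\|\le\|Px_t\| .$$

As $\sum\delta_t=\infty$ and $U$ is bounded, $Qx_s=0$ forces $x_s=0$. So the closed set of values of $\theta_s$ that lead to solutions staying in $U$ meets each translate of the range of $P$ at most once. By Fubini's theorem it is null.

Each step of (1) is a real analytic map on $\Theta$ with nonzero Jacobian at $0$. The set $\Theta$ is connected, since $(A(uz),B(uz))$, $0\le u\le1$, joins any point to $0$. Hence the Jacobian is nonzero almost everywhere, and inverse images of null sets are null. The interiors of countably many balls $U$ cover $\Theta_0\setminus\Theta_1$. Taking the union over these balls and over $s$ proves (d) and completes the proof of the Proposition. ■

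**Remark.** The Proposition concerns the limiting criterion (4) in the interior of the parameter set. It does not assert that a recursion avoids the boundary. In (d), the sequence $w_t$ does not depend on $\theta_0$, whereas in a data-driven algorithm it generally does. No such restriction affects (a): its upper bound applies to every limit in $\Theta_1$, whatever algorithm produced it, and so to every zero of $f$ when the model is a pure moving average.
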